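# Block Diagonal Matrix Adaptation for a ReLU Neuron: A Tight Sample Complexity in the Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Block diagonal versions of AdaGrad and Adam split the coordinates into groups and keep one second-moment matrix per group. We determine what the grouping is worth in a model of feature learning. A ReLU neuron is trained in one pass, with the correlation loss and a ridge penalty, on a Gaussian single-index model in dimension $d$. The labels are ternary and even in the index, and their mean has information exponent $k\ge4$. Under a spike condition and a monotonicity condition on the link, the sample complexity with $r$ equal groups is
$$\widetilde\Theta\big(dr+r^{k-1}\big).$$
The lower bound holds for every optimizer that updates each group from that group's own gradients, with no restriction on memory, step sizes or batch sizes. Block diagonal AdaGrad attains it with a staged schedule. Thus every diagonal method needs $\widetilde\Omega(d^{k-1})$ samples, while one group per neuron needs $\widetilde O(d)$. With one group, Adam with constant hyperparameters also succeeds, from polynomially many samples with an exponent independent of $k$. For an oscillating link, the gap between diagonal and neuron-wise adaptation is exponential in $d$.

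## 1 Introduction

Neural networks are usually trained by stochastic gradient descent (SGD) or by adaptive variants such as AdaGrad [1] and Adam [2]. These variants use only the diagonal of the gradient outer product. Yun, Lozano and Yang [3] proposed to keep its diagonal blocks, for groups of coordinates suggested by the architecture. A group may consist of all weights entering a neuron, or of a part of them. Their experiments favor the block methods, but their convergence rate is the same as for diagonal methods. This leaves two questions. Can grouping achieve something that no diagonal method can? How does the gain depend on the number of groups?

Later theory gives convergence bounds for general structured preconditioners [4, 5, 6] and quantifies the effect of Adam on conditioning [7]. Kronecker-factored preconditioners are also known to help feature learning when the inputs are anisotropic [8]. To our knowledge, no earlier result separates block adaptation from all diagonal methods by a superpolynomial factor, or gives a tight sample complexity in the number of groups.

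We study these questions in the Gaussian single-index model, where the label depends on one hidden direction. If the link has information exponent $k\ge3$, online SGD needs about $d^{k-1}$ samples. Ben Arous, Gheissari and Jagannath [9] proved this for spherical SGD with small steps. Barzilai and Shamir [10] extended the lower bound to unprojected SGD on many architectures, still under a step size restriction. They also proved a bound $\exp(d^{\alpha})$, $\alpha<1/2$, for a periodic target. The barrier can be lowered by smoothing [11], label transformations [12], data reuse [13, 14] or alternating updates of two layers [15]. We show that the off-diagonal entries of the gradient outer product can also lower it, and we determine by how much.

**Contributions.** Our results concern one-pass training of a ReLU neuron under the label model of Assumption 1. The lower bounds are for the correlation loss.

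- We prove that every optimizer acting separately on $r$ equal groups needs $\widetilde\Omega(dr+r^{k-1})$ samples (Theorem 1). Our model is narrower than that of [10], but the update rule is arbitrary.
- We prove that block diagonal AdaGrad, with a schedule of step sizes, batch sizes and weight decay, matches this bound for every $r$ (Theorem 2).
- For one group, we show that the Adam algorithm of [3] with suitable constant hyperparameters needs $d^{C}$ samples, with $C$ independent of $k$ (Theorem 3). This also holds for the squared loss.
- For an oscillating link, every diagonal method needs $e^{\Omega(d)}$ samples, while polynomially many suffice with one group (Corollary 1).

**Notation.** The coordinates are split into $r$ groups of size $s=d/r$. We write $v^{(j)}$ for the part of $v$ in group $j$, and $\mathrm{blk}(B)$ for the block diagonal part of $B$. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices and Gaussian $L^2$ for functions. The letter $Z$ denotes a standard normal variable and $L=\log d$. For $f=\sum_l\hat f_lH_l$ in the orthonormal Hermite basis,
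$$U_\lambda f(z)=\mathbb E f\big(\lambda z+\sqrt{1-\lambda^2}Z\big)=\sum_l\lambda^l\hat f_lH_l(z).$$
Positive constants $c,C$ never depend on $d$ or $r$. Tildes hide powers of $L$.

## 2 Block Diagonal Adaptation in a Single-Index Model

Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. Given $\theta$, the samples $(x,y)$ are independent, $x\sim\mathcal N(0,I_d)$, and $y$ depends on $x$ only through $z=\langle\theta,x\rangle$. Put
$$h(z)=\mathbb E[y\mid z],\qquad q(z)=\mathbb E[y^2\mid z],\qquad a=\mathbb E\,q(Z),\qquad b=\mathbb E\,q(Z)(Z^2-1).$$
The correlation loss and its gradient are
$$\ell(w;x,y)=-y\,\mathrm{ReLU}(\langle w,x\rangle),\qquad g=-y\,\mathbf 1\{\langle w,x\rangle>0\}\,x. \tag{1}$$
At $w=0$ the indicator is replaced by a fair coin.

Let $\rho(w)=\langle w,\theta\rangle/\|w\|$, with $\rho(0)=0$. Then $\Phi(w):=-\mathbb E\,\ell(w;x,y)=\|w\|\phi(\rho(w))$, where $\phi(\rho)=\mathbb E[U_\rho h(Z)\,\mathrm{ReLU}(Z)]$. We minimize
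$$F(w)=\tfrac14\|w\|^2-\Phi(w)=\big(\tfrac12\|w\|-\phi(\rho(w))\big)^2-\phi(\rho(w))^2. \tag{2}$$
Up to an additive constant, $F$ is the population squared loss $\frac12\mathbb E(\mathrm{ReLU}(\langle w,x\rangle)-y)^2$. We have $F(0)=0$, and we write $F^*=\min F$.

**Main algorithm.** Fix $\delta>0$, and start from $w_1\sim\mathcal N(0,d^{-3}I)$, $m_0=0$, $V_0=0$. At step $t$, average the gradients of $M_t$ fresh samples to obtain $g_t$. Set $G_t=\mathrm{blk}(g_tg_t^\top)$ and
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad P_t=(V_t^{1/2}+\delta I)^{-1},\qquad w_{t+1}=w_t-P_t(\alpha_tm_t+\mu_tw_t).$$
*Block-AdaGrad* uses $\beta_1=0$ and $V_t=\frac1t\sum_{u\le t}G_u$. *Block-Adam* uses $V_t=\beta_2V_{t-1}+(1-\beta_2)G_t$. For $\mu_t=0$ this is Algorithm 1 of [3]. The weight decay $\mu_tw_t$ is preconditioned but does not enter $V_t$, as with the regularizer in composite AdaGrad [1].

Our lower bound covers a much larger class.

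**Definition 1.** An optimizer is *block-local* if it has the following form. It receives the gradient (1) of the $i$-th sample at a point $w_i$. For each $j$, the block $w_i^{(j)}$ is a measurable function of $g_1^{(j)},\dots,g_{i-1}^{(j)}$ and of a random seed. The seed is shared by all groups and is independent of $\theta$ and the data. For $r=d$ we call the optimizer *diagonal*.

Minibatches correspond to holding $w_i$ fixed. Ridge penalties and all schedules fixed in advance are allowed. SGD, momentum, signSGD, AdaGrad, Adam, AdamW, AMSGrad and AdaBound are diagonal. The algorithm above is block-local, with or without the spectrum-clipping of [3].

**Effect of grouping.** The following heuristic explains the formula $dr+r^{k-1}$. The mean gradient has size $|\rho|^{k-1}$, which is tiny at a random start. In contrast, block $j$ of $\mathbb E\,gg^\top$ has a spike of size $b/(2r)$ along $\theta^{(j)}$, wherever $w$ is. This spike is the basis of classical spectral estimators [16, 17], and it becomes visible after $sr^2=dr$ samples.

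Preconditioned weight decay shrinks the spike direction more slowly than the others, so it aligns $w^{(j)}$ with $\pm\theta^{(j)}$. The $r$ signs do not appear in the diagonal blocks. Finding them is a single-index problem in dimension $r$, which costs $r^{k-1}$ samples.

## 3 Sample Complexity Analysis

**Assumption 1.**

- **(a)** $y\in\{-1,0,1\}$, its conditional law depends only on $|z|$, and $q\ge q_0>0$.
- **(b)** $h$ has information exponent $k\ge4$, that is, $\hat h_0=\dots=\hat h_{k-1}=0\ne\hat h_k$.
- **(c)** $b>0$.
- **(d)** $\phi'>0$ on $(0,1)$.

By (a), $k$ is even. Condition (c) says that labels are nonzero more often when $|z|$ is large. Condition (d) is the monotonicity assumption of [9]. Appendix A gives examples for every even $k\ge4$, all with the same $q$. Unless stated otherwise, the link $(h,q)$ is fixed as $d\to\infty$, and constants may depend on it, on $\delta$ and on $\beta_1$.

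**Lower bound for all block-local optimizers.**

**Theorem 1.** *Suppose Assumption 1(a) holds. There are $c,C$ depending only on $q_0$ such that, for every $d\ge2$, every block-local optimizer, every $n\ge1$ and every $\tau\in(0,1)$,*
$$\Pr\Big[\max_{i\le n+1}|\rho(w_i)|>\tau\Big]\le Cnd^{C}\exp\big(Cnr\|U_\lambda h\|^2-c\,\mathcal E\big),\qquad\lambda^2=\min\{1,\tfrac1r+\tau^2\}. \tag{3}$$
*Here $\mathcal E=r\tau^2$. If $n\le a^2dr/8$, one may also take $\mathcal E=d\tau^4/L$.*

*If (b) also holds, $d$ is large and $n\le(dr+r^{k-1})/L^{2k+6}$, then with probability $1-e^{-\Omega(L^2)}$ all of $w_1,\dots,w_{n+1}$ satisfy $|\rho(w_i)|\le1/L$ and $F(w_i)\ge-L^{-2k}$.*

**Remarks.** Below the threshold, the neuron does essentially no better than the zero predictor. The difficulty is that the groups are dependent: their gradients are correlated, and each group influences the others through $w_i$. We control both effects by a Brascamp–Lieb type inequality that can be iterated along an adaptive trajectory.

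Two extensions follow by union bounds. First, suppose the groups also receive $B$ common bits at fixed times, computed from all the data. Then (3) holds with an extra factor $2^B$, because fixing the bits gives a block-local optimizer. Second, consider a layer of polynomially many neurons with fixed output weights, the correlation loss, and groups contained in neurons. The neurons decouple, so the bound on $|\rho|$ holds for all of them at once.

**Matching upper bound for Block-AdaGrad.** Let $N=\lceil(dr+r^{k-1})L^{2k+4}\rceil$. We use the following schedule for $(M_t,\alpha_t,\mu_t)$.

1. *Warm-up.* Take $N$ steps with $(1,0,0)$.
2. *Cycles.* Repeat $\lceil L\rceil$ times: a *decay phase* of $N$ steps with $(1,0,rL^2/N)$, then one step with $(N,1/L,0)$.
3. *Descent.* Take $\lceil L^4\rceil$ steps with $(N,L^{-3},L^{-3}/2)$.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\varepsilon>0$. With this schedule, Block-AdaGrad uses $O((dr+r^{k-1})L^{2k+8})$ samples. Its last iterate satisfies $F(w)\le F^*+\varepsilon$ with probability $1-o(1)$, uniformly in $r$ and $\theta$.*

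**Remarks.** Here $F^*=-\phi(1)^2$ is a negative constant. The two theorems therefore determine the sample complexity up to logarithms, and Block-AdaGrad is optimal among block-local optimizers.

| Grouping | Samples |
|---|---|
| Diagonal | $\widetilde\Theta(d^{k-1})$ |
| $r\ge d^{1/(k-2)}$ groups | $\widetilde\Theta(r^{k-1})$ |
| $r\le d^{1/(k-2)}$ groups | $\widetilde\Theta(dr)$ |
| One group per neuron | $\widetilde\Theta(d)$ |

In the second row, groups of size $s$ multiply the optimizer's memory by $s$ and divide the sample complexity by $s^{k-1}$, up to logarithms.

## 4 Constant Hyperparameters and an Exponential Separation

The schedule above is designed for the sharp exponent. With one group, the gain also appears without any schedule.

**Theorem 3.** *Suppose Assumption 1 holds and $r=1$. Fix $\beta_1\in[0,1)$ and $\varepsilon>0$. Run Block-Adam with $M_t=1$ and $\mu_t=0$ on either of the sample losses*
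$$\ell(w;x,y)+\tfrac14\|w\|^2\qquad\text{or}\qquad\tfrac12\big(\mathrm{ReLU}(\langle w,x\rangle)-y\big)^2.$$
*There is an integer $C_0$, depending only on $a,b,\delta$, with the following property. If $\eta=d^{-C_0}$, $\beta_2=1-\eta^8$, $\alpha_t=\eta^{12}$ and $T=\eta^{-13}$, then $F(w_{T+1})\le F^*+\varepsilon$ with probability $1-o(1)$.*

The exponent is large and we have not optimized it. It does not depend on $k$, although the $o(1)$ term may.

We now let the link depend on $d$, using a periodic target as in [10].

**Corollary 1.** *Let the labels satisfy Assumption 1(a) with $q(z)=\frac12+\frac12\mathbf 1\{|z|>1\}$ and $h(z)=-\frac14\cos(\sqrt d\,z)$. For large $d$, the minimizers of $F$ are multiples of $\theta$, and $F^*=-\Theta(d^{-2})$. Moreover:*

1. *For every diagonal optimizer, with probability at least $1-e^{-cd}$, all $i\le e^{cd}$ satisfy $|\rho(w_i)|\le0.01$ and $F(w_i)\ge-e^{-d/2}$.*
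2. *With $r=1$ and suitable schedules, Block-AdaGrad reaches $|\rho|=1-o(1)$ from $\widetilde O(d)$ samples, and $F=(1-o(1))F^*$ from $d^{O(1)}$ samples, with probability $1-o(1)$.*
3. *With $r=1$ and suitable constant hyperparameters, Block-Adam reaches $|\rho|\ge0.99$ within $d^{O(1)}$ samples, with probability $1-o(1)$.*

## 5 Concluding Remarks

In this model, the number of groups replaces the dimension in the information exponent law, at an additive cost of $dr$ samples. The benefit of the off-diagonal entries cannot be reproduced by any diagonal update rule.

The lower bound relies on the correlation loss, ternary labels and one gradient per sample. It does not cover per-sample squared loss gradients, trained output weights, or rules that share global quantities at every step, such as clipping by the global norm. Whether constant hyperparameters attain $dr+r^{k-1}$ remains open.

# Supplementary Materials

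## A Links Satisfying Assumption 1

Write $\hat w=w/\|w\|$ and $\rho=\rho(w)$. For $|\rho|<1$,
$$\nabla\Phi(w)=\mathbb E\big[h(z)\mathbf 1\{\langle w,x\rangle>0\}x\big]=\phi(\rho)\hat w+\phi'(\rho)(\theta-\rho\hat w). \tag{4}$$
If $h$ has a bounded derivative, Gaussian integration by parts gives
$$\nabla\Phi(w)=\mathbb E\big[h'(z)\mathbf 1\{\langle w,x\rangle>0\}\big]\theta+\frac{U_\rho h(0)}{\sqrt{2\pi}}\,\hat w,\qquad\text{so}\qquad\Big(\frac{\phi(\rho)}{\rho}\Big)'=-\frac{U_\rho h(0)}{\sqrt{2\pi}\,\rho^2}. \tag{5}$$

Take $q=\frac12+\frac12\mathbf 1\{|z|>1\}$, which has $b>0$. For $k=2l$, let
$$h(z)=-2^{-l-1}\sum_{i=0}^l\binom li(-e^{-1})^{l-i}\cos(\sqrt{2i}\,z).$$
Then $|h|\le\frac12\le q$, so $\Pr[y=\pm1\mid z]=(q\pm h)/2$ defines a label law. We compute
$$\sum_j\hat h_jH_j(0)\rho^j=U_\rho h(0)=-2^{-l-1}e^{-l}(e^{\rho^2}-1)^l.$$
Since $h$ is even and $H_j(0)\ne0$ for even $j$, the information exponent is $k$. By (5), $\phi(\rho)/\rho$ increases from $0$, which gives (d).

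## B Proofs of Main Theorems

### B.1 Technical Lemmas for Theorem 1

Put $K=2/q_0$ and $A=\lceil6K^2\rceil$. The first lemma uses the duality between entropy subadditivity and Brascamp–Lieb inequalities [18]. It requires closeness only of the marginals.

**Lemma 1.** *Let $\gamma=\bigotimes_j\gamma_j$ be a product probability measure. Let the probability measure $\mathsf P$ have density $p\le K$ with respect to $\gamma$, with marginal densities $p_j$. Let the probability measures $\mathsf Q_j$ have densities $q_j\ge1/K$ with respect to $\gamma_j$. If $\sum_j\|p_j-q_j\|^2_{L^2(\gamma_j)}\le\Delta$, then for all measurable $f_j\ge0$,*
$$\mathbb E_{\mathsf P}\prod_jf_j(v^{(j)})\le e^{\Delta}\prod_j\|f_j\|_{L^A(\mathsf Q_j)}.$$

*Proof.* Let $\psi(u)=(1+u)\log(1+u)-u=u^2\int_0^1\frac{1-t}{1+tu}\,dt$ and $\Psi(u)=\psi(|u|)$. The function $\Psi$ is convex. The integral formula gives
$$\Psi(u)\le u^2/2,\qquad\Psi(tu)\le t^2\Psi(u)\ \ (t\ge1),\qquad\Psi\le\psi\le3\Psi\ \text{ on }[-1,\infty).$$

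Let $\nu$ be a probability measure with $\mathrm{KL}(\nu\|\mathsf P)<\infty$, and let $n_j$ be the densities of its marginals $\nu_j$. Since $p\le K$, we can write $\gamma=\frac1K\mathsf P+(1-\frac1K)\mathsf S$ for a probability measure $\mathsf S$. Put $\tilde\nu=\frac1K\nu+(1-\frac1K)\mathsf S$. Its marginal densities are $1+(n_j-p_j)/K$. Then
$$\begin{aligned}
\mathrm{KL}(\nu_j\|\mathsf Q_j)&\le3\,\mathbb E_{\gamma_j}\Big[q_j\Psi\Big(\frac{n_j-q_j}{q_j}\Big)\Big]\overset{(i)}\le3K\,\mathbb E_{\gamma_j}\Psi(n_j-q_j)\\
&\overset{(ii)}\le6K\,\mathbb E_{\gamma_j}\Psi(n_j-p_j)+3K\|p_j-q_j\|^2\\
&\overset{(iii)}\le6K^3\,\mathrm{KL}(\tilde\nu_j\|\gamma_j)+3K\|p_j-q_j\|^2.
\end{aligned}$$
The steps are justified as follows.

(i) The map $t\mapsto t\Psi(u/t)$ is nonincreasing, and $K^{-1}\Psi(Ku)\le K\Psi(u)$.

(ii) We have $\Psi(u+v)\le\frac12\Psi(2u)+\frac12\Psi(2v)\le2\Psi(u)+v^2$.

(iii) We have $\Psi(u)\le K^2\Psi(u/K)\le K^2\psi(u/K)$ for $u\ge-K$.

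Because $\gamma$ is a product and relative entropy is jointly convex,
$$\sum_j\mathrm{KL}(\tilde\nu_j\|\gamma_j)\le\mathrm{KL}(\tilde\nu\|\gamma)\le\mathrm{KL}(\nu\|\mathsf P)/K.$$
Hence $\sum_j\mathrm{KL}(\nu_j\|\mathsf Q_j)\le A\,\mathrm{KL}(\nu\|\mathsf P)+A\Delta$. If each $\log f_j$ is bounded, the Gibbs variational principle gives
$$\log\mathbb E_{\mathsf P}\prod_jf_j\le\Delta+\sup_\nu\sum_j\Big(\mathbb E_{\nu_j}\log f_j-\frac1A\mathrm{KL}(\nu_j\|\mathsf Q_j)\Big)\le\Delta+\frac1A\sum_j\log\mathbb E_{\mathsf Q_j}f_j^A.$$
The general case follows by truncation. ∎

For $D\ge1$, say that random variables $\Xi_1,\dots,\Xi_r$ are *$D$-dominated* by laws $\mathsf R_1,\dots,\mathsf R_r$ if
$$\mathbb E\prod_jf_j(\Xi_j)\le D\prod_j\|f_j\|_{L^A(\mathsf R_j)}\qquad\text{for all measurable }f_j\ge0. \tag{6}$$
The next lemma lets the weights have arbitrary scales. Its first step is the standard exponential bound for symmetric variables [19].

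**Lemma 2.** *Suppose (6) holds, and each real variable $X_j=X_j(\Xi_j)$ is symmetric under $\mathsf R_j$. Let $X=(X_1,\dots,X_r)$. For $t>0$,*
$$\Pr\Big[\big|\textstyle\sum_jX_j\big|>t\|X\|\Big]\le3Dr^{A+2}e^{-t^2/(16A)}.$$

*Proof.* We may assume $t\ge1+\sqrt{2A}$, since otherwise the bound exceeds one. For $\sigma\in2^{\mathbb Z}$, let $E_\sigma$ be the part of the event on which $\sigma<\|X\|\le2\sigma$.

Take $f_j=\exp(uX_j-Au^2X_j^2/2)$ with $u=\pm t/(4A\sigma)$. By symmetry and $\cosh v\le e^{v^2/2}$, we have $\mathbb E_{\mathsf R_j}f_j^A\le1$. Markov's inequality and (6) give
$$\Pr[E_\sigma]\le2De^{-t^2/(8A)}.$$

To sum over $\sigma$ we need a second bound. Let $\pi_\sigma=\max_j\mathsf R_j(\sigma/r<|X_j|\le2\sigma)$. On $E_\sigma$, the terms with $|X_j|\le\sigma/r$ contribute at most $\|X\|$ to the sum. By Cauchy–Schwarz, at least $(t-1)^2\ge2A$ indices satisfy $\sigma/r<|X_j|\le2\sigma$. Applying (6) to indicators, for each set of $2A$ indices, gives
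$$\Pr[E_\sigma]\le Dr^{2A}\pi_\sigma^2.$$
Take the geometric mean of the two bounds and use $\sum_\sigma\pi_\sigma\le r(\log_2r+2)\le2r^2$. ∎

We now specify the laws. Let $\gamma_j$ be standard Gaussian measure on $\mathbb R^s$, and put
$$q_j(v)=a^{-1}\,U_{r^{-1/2}}q\big(\sqrt r\langle\theta^{(j)},v\rangle\big).$$
Fix $n'\le n$. Let $\mathsf R_j$ be the law of $(\theta^{(j)},Y_j)$, where $\theta^{(j)}$ is uniform and, given $\theta^{(j)}$, the list $Y_j$ consists of $n'$ independent vectors with density $q_j$. Since $q$ is even, $\mathsf R_j$ is invariant under $(\theta^{(j)},Y_j)\mapsto(-\theta^{(j)},Y_j)$.

The next lemma is a second-moment argument of the kind used for spiked models [20].

**Lemma 3.** *Let $n\le a^2dr/8$. Let $u(Y_j)\in\mathbb R^s$ have norm at most one, and put $c_j=\sqrt r\langle u(Y_j),\theta^{(j)}\rangle$. Then $\mathbb E_{\mathsf R_j}\exp(sc_j^4/32)\le3$.*

*Proof.* Let $\vartheta=\sqrt r\,\theta^{(j)}$, let $\vartheta'$ be an independent copy, and put $R=\langle\vartheta,\vartheta'\rangle$. Let $\Lambda_\vartheta$ be the density of $Y_j$ given $\vartheta$ with respect to Gaussian measure. As $q$ is even and $\|q\|\le1$,
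$$\mathbb E_\gamma\Lambda_\vartheta\Lambda_{\vartheta'}=\Big(a^{-2}\sum_l\hat q_l^2(R/r)^l\Big)^{n'}\le\exp\Big(\frac{nR^2}{a^2r^2}\Big)\le e^{sR^2/8}.$$
For an integer $l\ge0$, Cauchy–Schwarz gives
$$\mathbb E\,c_j^{4l}=\mathbb E_\gamma\big\langle u^{\otimes4l},\,\mathbb E_\vartheta\Lambda_\vartheta\vartheta^{\otimes4l}\big\rangle\le\big(\mathbb E\,R^{4l}e^{sR^2/8}\big)^{1/2}.$$
We have $(sR^2/8)^{2l}\le(2l)!\,e^{sR^2/8}$. Also $\mathbb E\,e^{sR^2/4}\le\sqrt2$, because $\sqrt sR$ is a normalized Rademacher sum. Thus $\mathbb E(sc_j^4)^l\le2^{1/4}8^l\sqrt{(2l)!}\le2^{1/4}16^l\,l!$. Summing the exponential series proves the claim. ∎

### B.2 Proof of Theorem 1

*Step 1: the law of a gradient.* By the symmetry $(x,y)\mapsto(-x,y)$, the gradient is nonzero with probability $a/2$, whatever $w$ and $\theta$ are. Given that it is nonzero, $v=-g$ has density
$$p_w(v)=a^{-1}\big[q(\langle\theta,v\rangle)+h(\langle\theta,v\rangle)\,\mathrm{sign}\langle w,v\rangle\big]\le K$$
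with respect to Gaussian measure, where $\mathrm{sign}\,0=0$. The marginals of $p_0$ are the densities $q_j\ge1/K$.

We may therefore draw the set of times with nonzero gradient in advance. Condition on this set, of size $n'\le n$, and on the seed. Let $Y_j$ list the $j$-th blocks of the $n'$ vectors $v$. Each $w_i^{(j)}$ is now a fixed function of an initial segment of $Y_j$.

*Step 2: the marginals are close.* Let $w^{-j}$ be $w$ with group $j$ set to zero, and let $w^{-0}=w$. Call $w$ *aligned* if $|\rho(w^{-j})|>\tau$ for some $j\in\{0,\dots,r\}$.

Suppose $w$ is not aligned. The $j$-th marginal of $p_w$ differs from $q_j$ by
$$a^{-1}\,\mathbb E_\gamma\big[h(\langle\theta,v\rangle)\,\mathrm{sign}\langle w,v\rangle\bigm|v^{(j)}\big].$$
Condition first on the projection of $v$ onto the span of $w$ and the coordinates of group $j$. This projection determines both the sign and $v^{(j)}$. The projection of $\theta$ onto the same space has squared norm $1/r+\rho(w^{-j})^2\le\lambda^2$. So the displayed function has $L^2$ norm at most $a^{-1}\|U_\lambda h\|$. Lemma 1 applies with
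$$\Delta=a^{-2}r\|U_\lambda h\|^2.$$

*Step 3: domination of the trajectory.* Modify the process by drawing $v$ from $p_0$ whenever the current point is aligned. This does not change the probability that some $w_i$, $i\le n+1$, is aligned. In the modified process, Lemma 1 applies to every draw, conditionally on $\theta$ and the past.

Take nonnegative functions $f_j(\theta^{(j)},Y_j)$ and integrate out the draws from last to first. Each integration costs a factor $e^\Delta$. It replaces each $f_j$ by its $L^A$ norm in the last variable, which again depends only on $\theta^{(j)}$ and the history of group $j$. Finally, integrate over the independent blocks of $\theta$ and use Jensen's inequality. This shows that the pairs $(\theta^{(j)},Y_j)$ are $e^{n\Delta}$-dominated by the laws $\mathsf R_j$.

*Step 4: the first exponent.* Let $w$ be one of the $(n+1)(r+1)$ vectors $w_i^{-j'}$. Put $X_j=\langle w^{(j)},\theta^{(j)}\rangle$. This variable is symmetric under $\mathsf R_j$, and $\|X\|\le\|w\|/\sqrt r$. Lemma 2 with $t=\tau\sqrt r$ and a union bound give (3) with $\mathcal E=r\tau^2$.

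*Step 5: the second exponent.* Let $n\le a^2dr/8$. Let $c_j$ be the cosine between $w^{(j)}$ and $\theta^{(j)}$, taken as zero if $w^{(j)}=0$. Then $X_j=c_j\|w^{(j)}\|/\sqrt r$. Put $\chi=8\sqrt{L/s}$, and call $j$ *large* if $c_j^2>\chi$.

By Hölder's inequality,
$$\Big|\sum_{j\text{ large}}X_j\Big|\le\|w\|\Big(\frac1r\sum_{j\text{ large}}c_j^4\Big)^{1/4}.$$
For $f_j=\exp\big(sc_j^4\mathbf 1\{j\text{ large}\}/(64A)\big)$, Lemma 3 gives $\mathbb E_{\mathsf R_j}f_j^A\le1+3e^{-s\chi^2/64}=1+3/d$. By (6), the large indices contribute more than $\tau\|w\|/2$ with probability at most $\exp(n\Delta+3-d\tau^4/(1024A))$.

The variables $X_j'=X_j\mathbf 1\{c_j^2\le\chi\}$ are symmetric under $\mathsf R_j$. They satisfy $\|X'\|^2\le\chi\|w\|^2/r$, and hence $|\sum_jX_j'|\le\sqrt\chi\|w\|$. Their sum can exceed $\tau\|w\|/2$ in absolute value only if $\chi>\tau^2/4$. In that case, apply Lemma 2 with
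$$t^2=\frac{r\tau^2}{4\chi}\ge\frac{r\tau^4}{16\chi^2}=\frac{d\tau^4}{1024L}.$$
A union bound completes the proof of (3).

*Step 6: the threshold.* Assume (b) and take $\tau^2=\min\{L^2/r,L^{-2}\}$. Then $r\|U_\lambda h\|^2\le r\lambda^{2k}\le2^kL^{2k}r^{1-k}$. The prefactor in (3) is $e^{O(L)}$.

- If $r^{k-2}\ge d$, then $n\Delta=O(L^{-6})$ and $r\tau^2=L^2$.
- If $r^{k-2}<d$, then $r^2<d$, $n\le2drL^{-2k-6}$ and $n\Delta=O(L^{-6}d/r^2)$. The second exponent is available, and $d\tau^4/L\ge\max\{L^3,L^{-5}d/r^2\}$.

In both cases (3) is $e^{-\Omega(L^2)}$. The bound on $F$ follows from (2) and $|\phi(\rho)|\le|\rho|^k$. ∎

### B.3 Technical Lemmas for Theorems 2 and 3

Fix $\theta$. We use two standard facts.

First, for positive semidefinite $B,B'$ [22, Chapters VII and X],
$$\|B^{1/2}-B'^{1/2}\|\le\min\big\{\|B-B'\|^{1/2},\ \|B-B'\|/\lambda_{\min}(B')^{1/2}\big\}. \tag{7}$$
The same bound, multiplied by $\delta^{-2}$, holds for the corresponding preconditioners.

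Second, take $n$ i.i.d. vectors in $\mathbb R^s$ with bounded sub-Gaussian norm. With probability at least $1-2e^{-cu^2}$, their empirical second-moment matrix is within $\max\{\epsilon,\epsilon^2\}$ of its mean, where $\epsilon=(C\sqrt s+u)/\sqrt n$ [21, Remark 5.40].

**Lemma 4.** *Under Assumption 1(a):*

1. *For the gradient (1), the law of $gg^\top$ does not depend on $w$, and its mean is $\frac12(aI+b\theta\theta^\top)$.*
2. *For nonzero $w,w'$, we have $\|\nabla\Phi(w)\|\le1$ and $\|\nabla\Phi(w)-\nabla\Phi(w')\|\le C\sqrt{\|w-w'\|/\|w\|}$, with an absolute constant $C$.*

*If (b) and (d) also hold, then for $w\ne0$ and $\rho=\rho(w)$:*

3. *$\phi(\rho)\asymp\rho^k$, $\|\nabla\Phi(w)\|\le C|\rho|^{k-1}$, and $\mathrm{sign}(\rho)\langle\theta,\nabla\Phi(w)\rangle\ge c|\rho|^{k-1}$.*
4. *$F^*=-\phi(1)^2$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\|\nabla F(w)\|^2\ge c_\varepsilon|F(w)|$ whenever $F^*+\varepsilon\le F(w)<0$.*

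*Proof.* 1. By the symmetry $x\mapsto-x$, the indicator in (1) is a fair coin independent of $y^2xx^\top$.

2. Apply Cauchy–Schwarz to the expectation in (4). The indicators for $w$ and $w'$ differ with probability equal to their angle divided by $\pi$.

3. The coefficient of $\rho^l$ in $\phi$ is $\hat h_l$ times the $l$-th Hermite coefficient of ReLU. The latter is nonzero for every even $l$. So $\phi$ is even, analytic on $(-1,1)$, and vanishes to order exactly $k$ at zero. By (d), it is positive and increasing on $(0,1]$. By (4), $\langle\theta,\nabla\Phi\rangle=\rho\phi+(1-\rho^2)\phi'$. The claims follow from the expansion near zero. Away from zero they follow from positivity, continuity and part 2.

4. The value of $F^*$ follows from (2). The radial component of $\nabla F$ is $\|w\|/2-\phi$. If its square is at least $\varepsilon/2$, we are done, since $|F|\le1$. Otherwise (2) gives $\phi(\rho)^2\le\phi(1)^2-\varepsilon/2$, so $|\rho|$ is bounded away from one. The tangential component then has squared norm $(1-\rho^2)\phi'(\rho)^2\ge c_\varepsilon\phi(\rho)^2\ge c_\varepsilon|F|$. ∎

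Let $\Pi=r\,\mathrm{blk}(\theta\theta^\top)$. This is an orthogonal projection with rank one in each block, and $\Pi\theta=\theta$. By Lemma 4, $V:=\mathbb E\,\mathrm{blk}(gg^\top)=\frac a2I+\frac b{2r}\Pi$. Under (c),
$$P:=(V^{1/2}+\delta I)^{-1}=p_0(I-\Pi)+p_1\Pi,\qquad p_0,p_1\asymp1,\qquad p_0-p_1\asymp1/r.$$

**Lemma 5.** *Under Assumption 1, fix $c_0>0$ and $0<\varepsilon<|F^*|/4$. There is $c_1>0$ with the following property. Let $0<\zeta\le|F^*|/2$ and $0<\kappa\le c_1\zeta^2$. Start from $F(w)\le-\zeta$ and apply steps*
$$w^+=w-\kappa(B\nabla F(w)+e),\qquad c_0I\preceq B\preceq I/\delta,\qquad\|e\|\le c_1\zeta,$$
*where $B$ and $e$ may change at each step. Then $F\le-\zeta$ and $\zeta\le\|w\|\le4$ throughout. After $C\kappa^{-1}\log(1/\zeta)$ steps, all further iterates satisfy $F\le F^*+2\varepsilon$.*

*Proof.* Since $|\phi|\le1$, the bound $F(w)\le-\zeta$ implies $\zeta\le\|w\|\le4$ and $\|\nabla F(w)\|\le3$. A step has length $O(\kappa)$. By Lemma 4, $\nabla F$ varies along it by at most $C\sqrt{\kappa/\zeta}\le C\sqrt{c_1\zeta}$.

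If $F(w)\ge F^*+\varepsilon$, then $\|\nabla F(w)\|\ge\sqrt{c_\varepsilon\zeta}$. For small $c_1$, both this variation and $\|e\|$ are small fractions of $\|\nabla F(w)\|$. Therefore
$$F(w^+)\le F(w)-\tfrac12c_0\kappa\|\nabla F(w)\|^2\le(1+c\kappa)F(w).$$
If $F(w)<F^*+\varepsilon$, then $F(w^+)\le F(w)+C\kappa\le F^*+2\varepsilon$. Iterating these two bounds proves the lemma. ∎

### B.4 Proof of Theorem 2

*Step 1: concentration.* Let $\widetilde V_t$ be the average of $G_u$ over the single-sample steps $u\le t$, and let $\widetilde P_t$ be its preconditioner. By Lemma 4, these $G_u$ are i.i.d., and each is independent of everything that precedes it. The blocks of $g$ are sub-Gaussian. A union bound gives, with probability $1-o(1)$ and for all $t\ge N$ in the run,
$$\|\widetilde V_t-V\|+\|\widetilde P_t-P\|\le C\sqrt{sL/N}\le CL^{-5}/r. \tag{8}$$

At a step with batch size $N$, write $-g_t=\nabla\Phi(w_t)+\xi_t$. Given the past, $\xi_t$ is centered with sub-Gaussian norm $O(N^{-1/2})$. With probability $1-o(1)$, all such steps satisfy $\|\xi_t\|\le L\sqrt{d/N}\le L^{-5}$. There are $O(L^4)$ of them, so for $t\ge N$,
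$$\|V_t-\widetilde V_t\|+\|P_t-\widetilde P_t\|\le CL^4/N. \tag{9}$$

*Step 2: a decay phase is nearly a projection.* Put $\mu=rL^2/N$. A decay phase multiplies the iterate by $(1-\mu p_1)^NW$, where $W$ is the ordered product of the matrices $(I-\mu P_t)/(1-\mu p_1)$. The scalar factor is positive and at most $e^{-cL^2}$. Define $\widetilde W$ in the same way from $\widetilde P_t$.

Each factor of $\widetilde W$ equals $\Pi+\omega(I-\Pi)+E_t$, where $\omega=(1-\mu p_0)/(1-\mu p_1)\in[\frac12,1]$. We have $\omega^N\le e^{-cL^2}$, and (8) gives $\sum_t\|E_t\|\le CL^{-3}$. Expanding the product gives $\|\widetilde W-\Pi\|\le CL^{-3}$.

We also need each block of $\widetilde W$ to be nearly of rank one. This is trivial if $s=1$. Otherwise, the product $\sigma_1\sigma_2$ of the two largest singular values is submultiplicative. For a block of one factor, it is at most $(1+\|E_t\|)(\omega+\|E_t\|)\le\omega e^{3\|E_t\|}$. Each block of $\widetilde W$ has $\sigma_1=1+o(1)$, and hence $\sigma_2\le Ce^{-cL^2}$. Together with (9), this gives
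$$\|\widetilde W-\Pi\|\le CL^{-3},\qquad\|\widetilde W\|_F^2\le2r,\qquad\|W-\widetilde W\|\le CrL^6/N\le1/d. \tag{10}$$
By induction, the output of every decay phase has norm at most $e^{-cL^2}$.

*Step 3: the first phase.* Here $W=\widetilde W$ is independent of the standard Gaussian vector $v=d^{3/2}w_1$. By (10), with probability $1-o(1)$ we have $|\langle\theta,Wv\rangle|\ge L^{-1/2}$ and $\|Wv\|\le\sqrt{rL}$. So the output has $|\rho|\ge1/(L\sqrt r)$.

*Step 4: amplification.* Let $w_t$ be the output of a decay phase, and suppose that $\rho=|\rho(w_t)|\ge1/(L\sqrt r)$. The output of the next phase is a positive multiple of
$$u=WP_t\big(\nabla\Phi(w_t)+\xi_t\big)+L\,Ww_t.$$
Given the past before step $t$, the matrix $\widetilde W\widetilde P_t$ is independent of $\xi_t$, by Step 1. Apply the sub-Gaussian tail bound to $\theta^\top\widetilde W\widetilde P_t\xi_t$ and to each coordinate of $\widetilde W\widetilde P_t\xi_t$. Then use (9) and (10) to remove the tildes. Outside a further event of probability $e^{-cL^2}$,
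$$|\langle\theta,WP_t\xi_t\rangle|\le CL/\sqrt N,\qquad\|WP_t\xi_t\|\le CL\sqrt{r/N}.$$
Since $\|WP_t-p_1\Pi\|=o(1)$, Lemma 4 gives
$$|\langle\theta,u\rangle|\ge c\rho^{k-1}-CL/\sqrt N,\qquad\|u\|\le C\rho^{k-1}+CL\sqrt{r/N}.$$
The choice of $N$ ensures $\rho^{k-1}\sqrt N\ge L^3$ and $\rho^{k-2}\sqrt{N/r}\ge L^4$. Hence
$$|\rho(u)|\ge c\min\{1,L^3\rho\}\ge\min\{c,2\rho\}.$$
As $2^{L-1}\ge L\sqrt d$ for large $d$, the output of the last decay phase has $|\rho|\ge c$.

*Step 5: descent.* The last step of the cycles produces $w=w_t+L^{-1}P_t(\nabla\Phi(w_t)+\xi_t)$. It satisfies $\|w\|\le C/L$ and $|\langle\theta,w\rangle|\ge c/L$, so $F(w)\le-c/L$. The remaining steps have the form of Lemma 5, with $\kappa=L^{-3}$, $\zeta=c/L$ and $\|e\|\le CL^{-5}$. Their number exceeds $CL^3\log L$. Applying the lemma with a sufficiently small $\varepsilon$ proves the theorem. ∎

### B.5 Proof of Theorem 3

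Take an integer $C_0\ge9+3p_1/(p_0-p_1)$. After a burn-in of $\eta^{-9}$ steps, split time into windows of length $J=\eta^{-4}$. Put $\kappa=\eta^{12}J=\eta^8$.

*Step 1: concentration.* For both losses, the gradient has mean $\nabla F(w)$. It equals (1) plus either $w/2$ or $\mathrm{ReLU}(\langle w,x\rangle)x$. The added term has second moment at most $3\|w\|^2$ in every unit direction. Thus $\|\mathbb E\,gg^\top-V\|\le C\|w\|$ when $\|w\|\le5$.

In this ball, each entry of $g$ and of $gg^\top$ has moments of every fixed order bounded independently of $d$. Stop the corresponding martingale differences when the iterate leaves the ball. By Burkholder's inequality, their sum with deterministic weights $(\omega_u)$ exceeds $d\|\omega\|_2$ in absolute value with probability at most $C_pd^{-p}$, for any fixed $p$.

Take $p$ large and use a union bound. With probability $1-o(1)$, all inputs satisfy $\|x_t\|\le d$, and the following hold until the iterate leaves the ball:

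- The average of $g_u-\nabla F(w_u)$ over each window has norm at most $d^2\eta^2$.
- The martingale part of each $V_t$ has norm at most $d^2\eta^4$.

After the burn-in, $\beta_2^t\le e^{-1/\eta}$. Also $\|w_1\|=(1+o(1))/d$ with probability $1-o(1)$. By (7), we then have
$$\|P_t-P\|\le C\max_{u\le t}\|w_u\|,\qquad cI\preceq P_t\preceq I/\delta. \tag{11}$$

*Step 2: one window.* Suppose a window starts at time $t$ with $\eta\le\|w_t\|\le4$, and all earlier norms are at most $5$. Within the window, $\|g_u\|,\|m_u\|\le Cd^2$ and $\|w_u-w_t\|\le Cd^2\eta^8$. We have three further estimates:

(i) $\|V_u-V_t\|\le Cd^4\eta^4$, so $\|P_u-P_t\|\le Cd^2\eta^2$ by (7).

(ii) $\|\nabla F(w_u)-\nabla F(w_t)\|\le Cd\eta^{7/2}$, by Lemma 4.

(iii) $m_u-g_u=\frac{\beta_1}{1-\beta_1}(m_{u-1}-m_u)$, so the window average of $m_u-g_u$ is $O(d^2\eta^4)$.

Combining them with Step 1 gives
$$w_{t+J}=w_t-\kappa\big(P_t\nabla F(w_t)+e\big),\qquad\|e\|\le Cd^4\eta^2\le\eta^{3/2}. \tag{12}$$

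*Step 3: leaving the plateau.* At the start of a window, write $S=\langle\theta,w\rangle$, $R=\|w\|$ and $\rho=S/R$. The burn-in moves $w$ by $O(d^2\eta^3)$. Replace $\theta$ by $-\theta$ if necessary. With probability $1-o(1)$, the first window starts with $1/(2d)\le R\le2/d$ and $\rho\ge d^{-2/3}$.

We show by induction that $\rho$ and $\rho/R$ increase and $S\ge d^7\eta$, until $\rho$ reaches a small constant $\rho_*$. Under this hypothesis, all past norms are at most $Cd^{-1/3}\rho$. By (11) and Lemma 4,
$$\|(P_t-P)\nabla F(w_t)\|+\|e\|=o(S+\rho^k).$$
Now expand the logarithms of $S$ and $R$ using (12). The second-order terms are $O(\kappa^2/S^2)=o(\kappa)$. With a superscript $+$ for the next window, Lemma 4 gives
$$\begin{aligned}
\kappa^{-1}\log(S^+/S)&\ge-\tfrac12p_1+c\rho^{k-2}/R-o(1),\\
\kappa^{-1}\log(R^+/R)&\le-\tfrac12\big(p_0(1-\rho^2)+p_1\rho^2\big)+C\rho^{k-1}/R+o(1).
\end{aligned} \tag{13}$$
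Choose $\rho_*\le\frac12$ with $2C\rho_*\le c$. For $\rho\le\rho_*$ and large $d$, these inequalities imply
$$\log\frac{S^+}S\ge-\kappa p_1,\qquad\log\frac{\rho^+}\rho\ge\frac{\kappa(p_0-p_1)}4,\qquad\frac{\rho^+}{R^+}\ge\frac\rho R.$$
By the second inequality, this stage lasts at most $3L/(\kappa(p_0-p_1))$ windows. By the first,
$$S\ge\tfrac12d^{-5/3-3p_1/(p_0-p_1)}\ge d^7\eta$$
throughout. This closes the induction.

*Step 4: descent.* When $\rho$ first reaches $\rho_*$, we have $d^7\eta\le R\le2d^{-1/3}$. Hence $F\le R^2/4-R\phi(\rho_*)\le-\eta$. Apply Lemma 5 to (12) with $\zeta=\eta$. It keeps $\eta\le\|w\|\le4$ at the start of every window, so (12) remains valid. It requires $O(L/\kappa)$ further windows, and the run contains $(1-o(1))/(\eta\kappa)$ windows. ∎

### B.6 Proof of Corollary 1

For this link,
$$U_\lambda h(z)=-\tfrac14e^{-d(1-\lambda^2)/2}\cos(\lambda\sqrt d\,z).$$
By (5), $\phi(\rho)/\rho$ is strictly increasing on $(0,1]$. Two integrations by parts give $\phi(1)=(1+o(1))\sqrt{2/\pi}/(8d)$. So the even function $\phi$ is maximized exactly at $\pm1$. The minimizers of $F$ are $\pm2\phi(1)\theta$, and $F^*=-\phi(1)^2$.

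*Part 1.* Apply (3) with $r=d$ and $\tau=0.01$. Then $\|U_\lambda h\|^2\le e^{-d/2}$ and $\mathcal E=10^{-4}d$, which gives the claim for small $c$. When $|\rho|\le0.01$, we have $F\ge-\phi(\rho)^2\ge-e^{-d/2}$.

*Part 2.* Steps 1–3 of B.4 use only (a), (c) and $N\ge drL^{12}$, with constants independent of $h$. Run the warm-up and one decay phase with $N=\lceil dL^{12}\rceil$. Then $W$ is within $o(1)$ of $\theta\theta^\top$, and $\sigma_2(W)\le Ce^{-cL^2}$. Since $\|Wv\|\ge L^{-1/2}$, the output direction is within $e^{-cL^2}$ of a top left singular vector of $W$. Hence $|\rho|=1-o(1)$.

With $N=d^{10}$, the first bound in (8) shows in the same way that the output direction is within $o(d^{-4})$ of $\pm\theta$. Lemma 4 then gives $\nabla\Phi(w)=\pm\phi(1)\theta+o(d^{-2})$. One more step with $(M_t,\alpha_t,\mu_t)=(N,2/p_1,0)$ lands within $o(d^{-2})$ of a minimizer. Since $F$ is $3$-Lipschitz on the ball of radius $4$, we obtain $F=F^*+o(d^{-2})$.

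*Part 3.* Steps 1 and 2 of B.5 hold with constants independent of $h$. By (5), $\|\nabla\Phi(w)\|\le e^{-cd}$ when $|\rho|\le0.99$, so this term can be absorbed into $e$. Then (13) holds without the terms containing $k$, up to $\rho_*=0.99$. Each window increases $\log\rho$ by at least $\kappa(p_0-p_1)/200$. The induction in Step 3 of B.5 therefore closes with any integer $C_0\ge9+150p_1/(p_0-p_1)$. ∎
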